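# Optimal Key Length for Randomized Encodings against Quantum Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum classifier can be shielded from adversarial perturbations by sending its input through a secretly chosen unitary encoder. Gong, Yuan, Li and Deng proved that encoders drawn from a unitary 2-design give the attacker exponentially small gradients at the identity. On $n$ qubits such a codebook costs about $4n$ secret bits per sample or more, and the known relaxations cost at least $2n$. We determine the key length that this defense requires. With $K$ encoders in dimension $d=2^n$, the smallest achievable worst-case mean squared gradient is $\Theta(\min\{1,\,d/K+1/d\})$. Hence $n+\log_2(1/\epsilon)\pm O(1)$ bits are necessary and sufficient to bring it down to $\epsilon$, for all $\epsilon$ above a constant multiple of $1/d$. The same codebooks approximate the 2-design loss at every point of the attacker's landscape, and approximately turn every attack channel into depolarizing noise. We also construct explicit polynomial-size encoders. Against attacks with $b<3n$ qubits of side information they use $n+b+\mathrm{polylog}(n/\epsilon)$ bits, and we prove that $n+b-O(1)$ bits are necessary.

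## I. Introduction

Quantum classifiers, like classical ones, can be fooled by small and deliberately chosen changes to their inputs [1, 2]. Defenses with provable guarantees are therefore of interest, and so is the cost of running them.

Gong, Yuan, Li and Deng [3] proposed a defense that does not depend on the classifier. The sender applies a random unitary from a codebook, and the receiver undoes it before classifying. Their main theorem concerns codebooks that form a unitary 2-design. It states that, for any variational attack initialized at the identity, the gradient of the loss has mean zero and exponentially small variance. The index of the encoder is a secret key, drawn afresh for each transmitted copy. A 2-design has at least $(d^2-1)^2+1$ elements [4, 5], so each copy consumes about $4n$ secret bits or more.

The closest later or related results come from cryptography, where this scheme is called unitary non-malleable encryption [5, 6]. Efficient exact 2-designs use $5n$ bits [7], and approximate ones exist with $(4+o(1))n$ bits [5]. Lancien and Majenz [8] reached $2n+O(\log(n/\epsilon))$ bits by sampling $O(d^2n^6/\epsilon^2)$ elements of a 2-design at random. Their Proposition 3.8 implies the variance bound of [3] up to a factor $1+\epsilon$. Their Theorem 3.12 covers all attack channels, even with an entangled reference system that the attacker does not touch. Their construction is not explicit.

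Keys of about $n$ bits are known to suffice for *hiding* an unentangled state [9–11], and a similar saving for authenticating pure states is discussed in [12]. We know of no earlier unitary codebook that gives either of the two guarantees above with fewer than $2n$ bits.

In this paper, we go below $2n$ bits and prove matching lower bounds. First, we find the trade-off between codebook size and gradient suppression up to absolute constants, for every size. The upper bound holds at all parameters of the attack, whereas [3] treats only the starting point. For arbitrary attack channels on the unentangled inputs of [3], we show that $O(d/\epsilon^2)$ encoders suffice. We also remove the factor $n^6$ from the size needed for the original variance bound, which makes the dependence on $d$ optimal.

Second, we construct explicit encoders whose key length is optimal, up to an additive polylogarithmic term, against $b$ qubits of side information. For $b=0$ this halves the key length of [8]. For $b=n$ it gives an efficient version of their Theorem 3.12 with the same leading term $2n$, and it also lets the attacker act on the reference.

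Several ingredients are borrowed. Combining random unitaries with nets goes back to [9, 10]. The explicit encoder uses a purity-testing layer in the sense of Barnum et al. [13], and it extracts repeatedly from one source as in the generator of Nisan and Zuckerman [14]. The extractors themselves come from [15, 16]. The new step is to store the extractor seed in a few of the data qubits. Tampering randomizes those qubits, so a single key of about $n$ bits first hides the input and then depolarizes the tampered output.

Section II sets up the model. Section III proves the trade-off, Sec. IV treats explicit encoders, and Sec. V lists what remains open. The longer proofs are in the appendices.

## II. Basic Concepts and General Framework

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The letters $C,c$ denote positive absolute constants that may change from line to line. An *operation* is a completely positive, trace-nonincreasing map. Throughout, $n\ge2$ and $d=2^n$.

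The sample occupies an $n$-qubit register $\mathsf S$. A *codebook* is a list of unitaries $E_1,\dots,E_K$ on $\mathsf S$ with probabilities $p_k$. Its key length is $\log_2K$, and $\mathbb E_k$ denotes the average over the key. We also allow a $b$-qubit side register $\mathsf R$, which is never encoded. The model of [3] is $b=0$.

Alice encodes a state $\rho$ on $\mathsf{SR}$, Eve applies an operation $\Lambda$ to $\mathsf{SR}$, and Bob decodes. The classifier and its loss are absorbed into one observable $H$ on $\mathsf{SR}$. The loss with encoder $E$ is

$$L(E)=\operatorname{Tr}\big[H\,E^\dagger\Lambda(E\rho E^\dagger)E\big].\tag{1}$$

The triple $(\rho,\Lambda,H)$ may depend on the codebook, but not on the key. We put $L_k=L(E_k)$ and let $L_\star$ be the Haar average of $L(E)$. This is also its average over any 2-design.

Expand the Kraus operators of $\Lambda$ in Pauli operators on $\mathsf S$ as $M_j=\sum_PP\otimes N_{j,P}$, and set $\Lambda_P(\cdot)=\sum_jN_{j,P}(\cdot)N_{j,P}^\dagger$. The map $\sum_P\Lambda_P=\operatorname{Tr}_{\mathsf S}\Lambda(I/d\otimes\cdot)$ is an operation. The standard twirling identity [6, 17] gives $L_\star=\operatorname{Tr}[H\Lambda_\star(\rho)]$, where

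$$\Lambda_\star=\mathrm{id}_{\mathsf S}\otimes\Lambda_I+\mathcal D'_{\mathsf S}\otimes\sum_{P\ne I}\Lambda_P .\tag{2}$$

Here $\mathcal D'_{\mathsf S}$ applies a uniformly random non-identity Pauli operator. If $\mathcal D_{\mathsf S}$ is the completely depolarizing channel, then

$$\mathcal D'_{\mathsf S}=\frac{d^2\mathcal D_{\mathsf S}-\mathrm{id}}{d^2-1},\qquad\|\mathcal D'_{\mathsf S}-\mathcal D_{\mathsf S}\|_\diamond\le\frac2{d^2}.\tag{3}$$

For $b=0$ and a channel $\Lambda$, Eq. (2) becomes

$$L_\star=\lambda\operatorname{Tr}(\rho H)+(1-\lambda)\frac{\operatorname{Tr}H}{d},\qquad\lambda=\frac{\sum_j|\operatorname{Tr}M_j|^2-1}{d^2-1}.\tag{4}$$

The ideal landscape thus depends on the attack only through $\lambda$, which involves neither the data nor the classifier.

A *variational attack* is conjugation by $U(\boldsymbol\theta)=\prod_le^{-i\theta_lA_l}T_l$, with Hermitian $A_l$ and fixed unitaries $T_l$. We have $\partial_lU=-i\tilde A_lU$, where $\tilde A_l$ is unitarily equivalent to $A_l$. Let $b=0$, let $\rho$ be pure, and suppose $U(\boldsymbol\theta_0)=I$. Then

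$$\partial_lL(E;\boldsymbol\theta_0)=\operatorname{Tr}(A^\circ EXE^\dagger),\qquad X=i[H,\rho],\tag{5}$$

where $A^\circ$ is the traceless part of $\tilde A_l$. The matrix $X$ is traceless, Hermitian and of rank at most two. Theorem 1 of [3] and its proof show that, over a 2-design, (5) has mean zero and second moment

$$\mathcal V=\frac{\|A^\circ\|_2^2\|X\|_2^2}{d^2-1}\le\frac{2\operatorname{Tr}(A_l^2)}{d^2-1}\operatorname{Tr}(\rho H^2).\tag{6}$$

For general codebooks we bound the second moment, which controls both the mean and the variance.

## III. Barren Plateaus from Small Codebooks

In this section $b=0$. We first show that a small random codebook protects all inputs and classifiers at once.

**Theorem 1.** *Let $K\ge d$, and give equal probabilities to $K$ independent Haar-random encoders. With probability at least $1-e^{-d}$, the following hold simultaneously for all states $\rho$ and all observables with $\|H\|\le1$.*

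*(a) For every variational attack, every $\boldsymbol\theta$ and every $l$,*

$$\mathbb E_k(L_k-L_\star)^2\le C\Big(\frac dK+\frac1d\Big),\qquad\mathbb E_k(\partial_lL_k-\partial_lL_\star)^2\le C\|A_l\|^2\Big(\frac dK+\frac1d\Big).$$

*At $\boldsymbol\theta_0$ we have $\partial_lL_\star=0$.*

*(b) For every channel $\Lambda$, $\ |\mathbb E_kL_k-L_\star|\le C\sqrt{d/K}$.*

*(c) If $K\ge d^2$ and $\rho$ is pure, then for every variational attack,*

$$\big|\mathbb E_k[\partial_lL_k(\boldsymbol\theta_0)^2]-\mathcal V\big|\le C\frac{d}{\sqrt K}\,\mathcal V .$$

The proof is in Appendix A. Part (a) uses the fact that each encoder contributes concentration of order $d$ in the exponent, while the attack and the classifier have $O(d^2)$ parameters. A general channel has about $d^4$ parameters, so for (b) we pass to single Kraus operators and condition on the encoded states. Part (c) follows from a covariance estimate.

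By (c), $O(d^2/\epsilon^2)$ encoders recover Eq. (6) within a factor $1+\epsilon$. For fixed $\epsilon$, this is of the order of the square root of the lower bound for 2-designs. The next theorem shows that no codebook does better in its dependence on $d$.

**Theorem 2.** *Consider any codebook of $K$ encoders with any probabilities. For each inequality below there are a pure input, an observable with $\|H\|=1$ and an attack $e^{-i\theta A}$ with $\|A\|=1$ for which it holds:*

$$\text{(a)}\quad\mathbb E_k[\partial L_k(0)^2]\ge\max\Big\{\frac2d,\ \min\Big\{1,\frac d{2K}\Big\}\Big\},\qquad\text{(b)}\quad\mathbb E_k[\partial L_k(0)^2]\ge\frac{d^2-1}{K}\,\mathcal V .$$

*In (b), $\mathcal V$ equals the right side of Eq. (6) and is positive.*

*Proof.* Let $u,v$ be orthonormal. Take the input $(u+v)/\sqrt2$, and let $H$ be $\sigma^y$ on their span and zero elsewhere. Then $X=|u\rangle\langle u|-|v\rangle\langle v|$ and $\operatorname{Tr}(\rho H^2)=1$. Put $X_k=E_kXE_k^\dagger$.

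For (b), choose $A=X_k$ for a most likely key $k$. That key has gradient $2$, so the second moment is at least $4/K$, while $\mathcal V=4/(d^2-1)$.

For (a), note first that $\sum_{P\ne I}[\operatorname{Tr}(PX_k)]^2=2d$ for every $k$. Some Pauli operator $A$ therefore gives a second moment of at least $2/d$.

Next, take the $\min\{K,d/2\}$ most likely keys. Their total probability is at least $\min\{1,d/(2K)\}$. Let $\mathcal N$ be the encoding channel conditioned on these keys. Fix $u$, and let $\Pi$ project onto the support of $\mathcal N(|u\rangle\langle u|)$, so that $\operatorname{Tr}\Pi\le d/2$. Since $\mathcal N$ is unital, an orthonormal basis containing $u$ has another element $v$ with $\operatorname{Tr}[\Pi\,\mathcal N(|v\rangle\langle v|)]\le1/2$. For $A=2\Pi-I$, the conditional mean of the gradient is $\operatorname{Tr}[A\,\mathcal N(X)]\ge1$. Its conditional second moment is then at least $1$. ∎

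Let $\Gamma(K)$ be the infimum, over codebooks of size $K$, of the largest value of $\mathbb E_k[\partial_lL_k(\boldsymbol\theta_0)^2]$ over all inputs, all $\|H\|\le1$ and all attacks with $\|A_l\|\le1$. Theorems 1(a) and 2(a), together with the trivial bound $\Gamma\le4$, determine this quantity.

**Corollary 1.** *For all $n$ and $K$,*

$$\Gamma(K)=\Theta\Big(\min\Big\{1,\ \frac dK+\frac1d\Big\}\Big).$$

*In particular, for $C/d\le\epsilon<1$, the least key length with $\Gamma\le\epsilon$ is $n+\log_2(1/\epsilon)\pm O(1)$.*

No barren plateau can be guaranteed with fewer than $n-1$ key bits. Beyond $n$ bits, each further bit halves the mean squared gradient, up to an overall constant, until the order of the 2-design value is reached at $2n$ bits.

## IV. Defending against Arbitrary Attacks with Explicit Encoders

Haar-random encoders cannot be implemented efficiently. We call a uniform codebook *explicit* if a classical algorithm maps each key to a circuit for its encoder in time $\mathrm{poly}(n)$. The circuit may use work qubits that it returns to $|0\rangle$. Only the $n$ data qubits are transmitted.

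**Definition 1.** A codebook is *$(b,\epsilon)$-secure* if $\mathbb E_k|L_k-L_\star|\le\epsilon$ for all states $\rho$, operations $\Lambda$ and observables $\|H\|\le1$ on $\mathsf{SR}$, where $\mathsf R$ has $b$ qubits.

The absolute value is inside the average, so the definition constrains typical individual keys. It also implies that the key-averaged output is within $\epsilon$ of $\Lambda_\star(\rho)$ in trace norm.

**Theorem 3.** *For all sufficiently large $n$ and all $0\le b\le3n$, there are explicit $(b,\epsilon)$-secure codebooks with the following parameters.*

*(i) For any $2^{-n^{1/3}}\le\epsilon\le1/2$, the key length is $n+b+O(\log^2n\,\log^2(n/\epsilon))$.*

*(ii) For every fixed $\alpha>0$ there is $\gamma>0$ such that $\epsilon=2^{-\gamma n}$ is achieved with key length at most $n+b+\alpha n$. Here the threshold on $n$ depends on $\alpha$.*

We describe the construction here and prove the theorem in Appendices B and C. Split $\mathsf S$ into a short register $\mathsf Q$ and the remainder $\mathsf B$. The encoder is

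$$E=F_s\,G_2\,W_t\,G_1,\qquad W_t=\sum_y|y\rangle\langle y|_{\mathsf Q}\otimes P_{t,y}.\tag{7}$$

The unitaries $G_1,G_2$ come from a design on $\mathsf Q$. The operator $P_{t,y}$ is a Pauli operator on $\mathsf B$, extracted from $t$ with seed $y$. The Clifford circuit $F_s$ makes any Pauli error likely to reach $\mathsf Q$. The four parts of the key are independent, and only $t$ is long.

An error that reaches $\mathsf Q$ is twirled by $G_2$ into a fresh random seed. The attacked system has only $n+b$ qubits, so it cannot carry all of $t$. Bob's pad for the new seed therefore acts almost like an independent uniform pad.

The leading term $n+b$ is optimal, by a rank argument of the kind used in [8].

**Proposition 1.** *If $b<3n$, every $(b,\epsilon)$-secure codebook has $K\ge(1-\epsilon)(1-d^{-2})\,2^{n+b}$. This remains true if one only requires $|\mathbb E_kL_k-L_\star|\le\epsilon$ for unitary attacks.*

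*Proof.* Split $\mathsf R$ into $\mathsf R_1$, with $\min\{b,n\}$ qubits, and $\mathsf R_2$, which has fewer than $2n$. Let $\rho$ be a pure state on $\mathsf{SR}_1$ with maximally mixed marginal on $\mathsf R_1$, tensored with the uniform superposition on $\mathsf R_2$. Eve applies $\sum_aP_a\otimes|a\rangle\langle a|_{\mathsf R_2}$, where the $P_a$ are distinct non-identity Pauli operators.

Then $\Lambda_I=0$, and $\sum_P\Lambda_P$ dephases $\mathsf R_2$. Equations (2) and (3) give $\Lambda_\star(\rho)\le(1-d^{-2})^{-1}2^{-n-b}I$. Let $H$ project onto the span of the $K$ pure outputs. Then $L_k=1$ for all $k$, whereas $L_\star\le K(1-d^{-2})^{-1}2^{-n-b}$. ∎

Each qubit of side information thus costs one key bit, until the $4n$ bits of a 2-design are reached. For classifiers, security has the following consequences.

**Corollary 2.** *Suppose a codebook is $(0,\epsilon)$-secure.*

*(a) For $\|H\|\le1$, every variational attack satisfies $\mathbb E_k(\partial_lL_k-\partial_lL_\star)^2\le16\epsilon\|A_l\|^2$ at every $\boldsymbol\theta$.*

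*(b) Suppose the classifier's measurement operators have equal traces, and the most likely label on $\rho$ leads all others by at least $\mu>0$. With a fresh key for each shot, that label remains the most likely one under every channel whose parameter in Eq. (4) satisfies $\lambda>\epsilon/\mu$.*

*Proof.* For (a), let $L^\pm$ be the losses for the contractions $M_\pm=(U\pm\partial_lU/\|A_l\|)/2$. Then $\partial_lL=2\|A_l\|(L^+-L^-)$. Hence $|\partial_lL_k-\partial_lL_\star|$ has mean at most $4\epsilon\|A_l\|$. It never exceeds $4\|A_l\|$, and the bound follows.

For (b), let $H$ be the measurement operator of the leading label minus that of any other label. Then $H$ is traceless and $\|H\|\le1$, so $\mathbb E_kL_k\ge\lambda\mu-\epsilon>0$. ∎

Part (b) uses the known fact that depolarizing noise preserves the order of such labels [18]. If only the initial gradient matters, as in [3], a simpler encoder suffices.

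**Proposition 2.** *For large $n$ and $2^{-n/2}\le\epsilon\le1/2$, there is an explicit Clifford codebook of key length $n+O(\log(n/\epsilon))$ such that, for $b=0$, all pure inputs and all variational attacks,*

$$\mathbb E_k[\partial_lL_k(\boldsymbol\theta_0)^2]\le\epsilon\|A_l\|^2\operatorname{Tr}(\rho H^2).$$

The proof is at the end of Appendix C.

## V. Conclusions and Outlook

Randomized encoding needs, to leading order, one secret bit per data qubit and one per qubit of side information. Explicit circuits attain this rate. Without side information, the optimal suppression of gradients is now known up to constants for every codebook size.

Some limitations remain. Our mean gradients are small, but they are not exactly zero as they are for a 2-design. We have not shown that the dependence on $\epsilon$ in Theorem 1(b,c), or the additive term in Theorem 3, is optimal, and we have not optimized gate counts. It would be interesting to know whether explicit encoders can attain Corollary 1 up to constants.

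## Appendix A: Analytical Derivations for Random Codebooks

In this appendix we prove Theorem 1. The symbol $\mathbf E$ denotes expectation over Haar-random unitaries. We use three known facts.

**Concentration** [19, Corollary 17]. Let $F$ be a real function of independent Haar unitaries in $U(N)$ that is $\kappa$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt metrics. Then

$$\Pr(|F-\mathbf EF|\ge x)\le2e^{-cNx^2/\kappa^2},\qquad\operatorname{Var}F\le C\kappa^2/N.\tag{A1}$$

**Covariance** [20, Theorem 1]. Let $Y_1,\dots,Y_K\in\mathbb R^N$ be independent, with $|Y_k|\le\sqrt N$. Suppose $\mathbf E\exp(|\langle Y_k,a\rangle|/C)\le2$ for all unit vectors $a$. With probability at least $1-2e^{-c\sqrt N}$,

$$\sup_{|a|=1}\Big|\sum_k\big(\langle Y_k,a\rangle^2-\mathbf E\langle Y_k,a\rangle^2\big)\Big|\le C\big(N+\sqrt{NK}\big).\tag{A2}$$

The theorem is stated there for $K\ge N$. The case $K<N$ follows by appending zero vectors.

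**Nets.** The unit ball or sphere of a real $N$-dimensional normed space has an $\eta$-net of size at most $(1+2/\eta)^N$. The norm of an $r$-linear map is at most twice its maximum on a product of $1/(2r)$-nets. The norm of a Hermitian form is at most twice its maximum modulus on a $1/4$-net of the sphere.

In each union bound below, the constants can be taken large enough that all failure probabilities together are at most $e^{-d}$.

### Proof of Theorem 1(a)

For vectors $u,v$ and matrices $B_1,H,B_2$ of norm at most one, put

$$Z(E)=\langle u|E^\dagger B_1EHE^\dagger B_2E|v\rangle,\qquad F=\Big(\sum_k|Z(E_k)-\mathbf EZ|^2\Big)^{1/2}.$$

The function $Z$ is 4-Lipschitz, and hence so is $F$. The variance bound in (A1) gives $\mathbf EF\le C\sqrt{K/d}$. For any constant $C_0$, the tail bound then gives

$$F\le C\big(\sqrt{K/d}+\sqrt d\big)\tag{A3}$$

except with probability $e^{-C_0d^2}$, if $C$ is large enough.

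Now $F$ is the norm of a real-multilinear function of $(u,B_1,H,B_2,v)$, and the product of the five nets has size $e^{O(d^2)}$. So (A3) holds for all arguments simultaneously.

For the input $u=v=\psi$, the loss is $Z$ with $(B_1,B_2)=(U^\dagger,U)$. Its derivative is $2\|A_l\|\operatorname{Re}Z$ with $(B_1,B_2)=(U^\dagger,\partial_lU/\|A_l\|)$. Squaring (A3) and dividing by $K$ proves (a) for pure inputs. Mixed inputs follow by convexity. ∎

### Proof of Theorem 1(c)

**Lemma A1.** *Except with probability $e^{-d}/4$, every traceless Hermitian $A$ and every Hermitian $X$ of rank at most two satisfy*

$$\Big|\sum_k\Big([\operatorname{Tr}(AE_kXE_k^\dagger)]^2-\mathbf E[\operatorname{Tr}(AEXE^\dagger)]^2\Big)\Big|\le C\|A\|_2^2\|X\|_2^2\Big(1+\frac{\sqrt K}d\Big).$$

*Proof.* First fix a Hermitian $X$ of rank at most four with $\|X\|_2\le1$. Let $Y_k$ be $d$ times the traceless part of $E_kXE_k^\dagger$, so that $\|Y_k\|_2\le d$.

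We check the moment hypothesis of (A2). Let $A$ be traceless and Hermitian with $\|A\|_2\le1$ and eigenvalues $a_i$. Write a standard complex Gaussian vector as $g=|g|\phi$, where $\phi$ is uniform on the sphere and independent of $|g|$. Then $d\langle\phi|A|\phi\rangle$ is the conditional expectation, given $\phi$, of

$$\langle g|A|g\rangle=\sum_ia_i(|g_i|^2-1).$$

This sum is subexponential with an absolute constant, by Bernstein's inequality. By Jensen's inequality, so is $d\langle\phi|A|\phi\rangle$. The variable $\operatorname{Tr}(AY_k)$ is a combination of at most four such variables, with coefficients of modulus at most one. The hypothesis follows.

Embed the traceless Hermitian matrices isometrically in $\mathbb R^N$, with $N=C_1d^2$ for a large integer $C_1$. Equation (A2) gives the claimed bound for this $X$ and all $A$, except with probability $2e^{-c\sqrt{C_1}\,d}$.

It remains to make the bound uniform in $X$. Let $\mathcal X$ be the set of Hermitian matrices of rank at most two with $\|X\|_2\le1$. It has a $1/8$-net of size $e^{O(d)}$, obtained by discretizing two eigenvectors and two eigenvalues.

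Let $\Delta(X,X')$ be the symmetric bilinear map obtained by polarizing the sum in the lemma with respect to $X$. Its values are quadratic forms in $A$. Apply the preceding paragraph to $(X\pm X')/2$ for all pairs in the net. For large $C_1$, a union bound gives $\|\Delta(X,X')\|\le C(1+\sqrt K/d)$ on all these pairs.

An element of $\mathcal X$ differs from its nearest net point by a sum of two elements of $\mathcal X/8$. Hence $\sup\|\Delta\|\le\max_{\rm net}\|\Delta\|+\frac12\sup\|\Delta\|$, where the suprema are over $\mathcal X\times\mathcal X$. This proves the lemma. ∎

Apply Lemma A1 to Eq. (5) and divide by $K$. By Eq. (6), the error is at most $C(d^2/K+d/\sqrt K)\mathcal V$, which proves (c). ∎

### Proof of Theorem 1(b)

**Lemma A2.** *Let $\psi_1,\dots,\psi_K$ be independent uniform unit vectors in $\mathbb C^d$, with $K\ge d$. For every $C_0$ there is $C$ such that, except with probability $e^{-C_0d}$,*

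$$\Big\|\sum_k\big(d|\psi_k\rangle\langle\psi_k|-I\big)\Big\|\le C\sqrt{dK},\tag{A4}$$

$$\Big\|\sum_{k\in S}d|\psi_k\rangle\langle\psi_k|\Big\|\le C\Big(d+|S|\ln\frac{eK}{|S|}\Big)\quad\text{for all nonempty }S\subseteq\{1,\dots,K\}.\tag{A5}$$

*Proof.* For a fixed unit vector $u$, the variable $w=d|\langle u|\psi_k\rangle|^2$ has mean one and moments $\mathbf Ew^p\le p!$. Thus $\mathbf Ee^{w/2}\le2$. Bernstein's inequality and a $1/4$-net of size $9^{2d}$ give (A4).

A sum of $j$ independent copies of $w$ exceeds $x$ with probability at most $2^je^{-x/2}$. A union bound over the net, over the at most $(eK/j)^j$ sets of size $j$, and over $j$ gives (A5). ∎

The Kraus operators of a channel satisfy $\sum_j\|M_j\|_2^2=d$. Every channel is therefore a convex combination of maps $M(\cdot)M^\dagger$ with $\|M\|_2^2=d$. By convexity, it suffices to prove

$$\Big|\sum_k(Z_k-\mathbf EZ_k)\Big|\le C\sqrt{dK},\qquad Z_k=\langle\psi_k|M^\dagger E_kHE_k^\dagger M|\psi_k\rangle,\quad\psi_k=E_k\psi,\tag{A6}$$

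for all such $M$, all $\|H\|\le1$ and all unit vectors $\psi$.

The sum is a Hermitian form in $\psi$, so we may restrict $\psi$ to a net of size $9^{2d}$. Fix one such $\psi$ and assume (A4) and (A5). Put $w_k=\|M\psi_k\|^2$. Since $M^\dagger M/d$ is a density matrix, (A4) bounds $|\sum_k(w_k-1)|$ and (A5) bounds $\sum_{k\in S}w_k$.

Conditioned on $(\psi_k)_k$, we can write $E_k=R_kV_k$. Here $R_k$ is a fixed unitary taking $\psi$ to $\psi_k$, and the $V_k$ are independent Haar unitaries on $\psi^\perp$ that fix $\psi$. The conditional mean of $Z_k$ is

$$\bar Z_k=h_1w_k+(h_0-h_1)\,|\langle\psi_k|M|\psi_k\rangle|^2,$$

where $h_0=\langle\psi|H|\psi\rangle$ and $h_1=(\operatorname{Tr}H-h_0)/(d-1)$ lie in $[-1,1]$.

*The conditional means.* After multiplying $M$ by a phase, write $M=\tau I+A'+iA''$. Here $0\le\tau\le1$, and $A',A''$ are traceless Hermitian matrices of Hilbert–Schmidt norm at most $\sqrt d$. With expectations taken in $\psi_k$,

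$$|\langle M\rangle|^2=\tau^2+2\tau\langle A'\rangle+\langle A'\rangle^2+\langle A''\rangle^2 .$$

Since $\|A'\|_1\le d$, Eq. (A4) bounds the sum of the linear terms by $C\sqrt{dK}$. Lemma A1 with $X=|\psi\rangle\langle\psi|$ bounds the centered sums of the quadratic terms by $C(d+\sqrt K)$. Together with the bound on $\sum_k(w_k-1)$, this gives

$$\Big|\sum_k(\bar Z_k-\mathbf EZ_k)\Big|\le C\sqrt{dK}\quad\text{for all }M,H.$$

*The conditional fluctuations.* Fix $M$ and $H$, and let $S$ index the $d$ largest weights $w_k$. This set does not depend on the $V_k$. By (A5),

$$\sum_{k\in S}|Z_k-\bar Z_k|\le2\sum_{k\in S}w_k\le Cd\ln(eK/d)\le C\sqrt{dK}.$$

For $j>d$, Eq. (A5) shows that the $j$th largest weight is at most $C\ln(eK/j)$. Hence

$$\sum_{k\notin S}w_k^2\le C\sum_{j\le K}\ln^2(eK/j)\le CK.$$

Each $Z_k$ is $2w_k$-Lipschitz in $V_k$. So $\sum_{k\notin S}(Z_k-\bar Z_k)$ is $C\sqrt K$-Lipschitz and has conditional mean zero. By (A1) on $U(d-1)$, its modulus is at most $C\sqrt{dK}$, except with conditional probability $e^{-C_0d^2}$.

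The full sum $\sum_k(Z_k-\bar Z_k)$ is a Hermitian form in $M$ and is linear in $H$. Nets of total size $e^{O(d^2)}$ therefore extend its bound to all $M$ and $H$. A final union bound over the net of inputs proves (A6). ∎

## Appendix B: A Pauli Pad for States That Depend on the Key

We call $\mathrm{Ext}:\{0,1\}^\ell\times\{0,1\}^a\to\{0,1\}^p$ a *strong quantum-proof $(\kappa,\eta)$-extractor* if

$$\mathbb E_y\Big\|\mathbb E_t\big(|\mathrm{Ext}(t,y)\rangle\langle\mathrm{Ext}(t,y)|-2^{-p}I\big)\otimes\tau_t\Big\|_1\le\eta\tag{B1}$$

whenever $t$ has min-entropy at least $\kappa$ conditioned on the quantum state $\tau_t$. The seed $y$ is uniform and independent.

If $t$ is uniform and $\tau_t$ has $r$ qubits, this entropy is at least $\ell-r$. Indeed, any measurement $\{\Pi_t\}$ guesses $t$ with probability $2^{-\ell}\sum_t\operatorname{Tr}(\Pi_t\tau_t)\le2^{r-\ell}$.

We use two polynomial-time constructions. The second is needed only for Theorem 3(ii).

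- **(E1)** [15, Corollary 5.4]. There are such extractors with $\kappa=p+O(\log(\ell/\eta))$ and $a=O(\log^2(\ell/\eta)\log\ell)$.
- **(E2)** [16, Sec. 5.2]. Fix $0<\nu<1$. There is $c_\nu>0$ such that, for large $\ell$, $\nu\ell\le\kappa\le\ell$ and $2^{-c_\nu\ell}\le\eta\le1/2$, there are such extractors with $a=O_\nu(h)$ and $p=\lfloor h\log(\ell/h)\rfloor$, where $h=\log(\ell/\eta)$.

**Lemma B1.** *Let $n$ be large, let $\mathsf B$ have at most $n$ qubits, and let $\mathsf R$ have $b\le3n$ qubits. There is a polynomial-time map from $(t,y)\in\{0,1\}^\ell\times\{0,1\}^m$ to Hermitian Pauli operators $P_{t,y}$ on $\mathsf B$ with the following property. For uniform $t$ and $y$, and every family of Hermitian operators $\sigma_t$ on $\mathsf{BR}$ with $\|\sigma_t\|_1\le1$,*

$$\mathbb E_y\big\|\mathbb E_t[P_{t,y}\sigma_tP_{t,y}-\mathcal D_{\mathsf B}(\sigma_t)]\big\|_1\le\delta.\tag{B2}$$

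*The parameters do not depend on the size of $\mathsf B$, and can be chosen in either of two ways.*

*(i) If $\log(1/\delta)=O(n^{1/3})$, then $\ell=n+b+O(\log(n/\delta))$ and $m=O(\log^2n\,\log^2(n/\delta))$.*

*(ii) For fixed $0<\beta<1/2$, we may take $\ell=n+b+\lceil\beta n\rceil$, $m=\lceil\beta n\rceil$ and $\delta=2^{-\Omega_\beta(n)}$.*

*Proof.* The left side of (B2) is a seminorm in the family $(\sigma_t)$. It vanishes when every $\sigma_t$ is a multiple of the identity. Split each $\sigma_t$ into its positive and negative parts, and complete both to states by adding multiples of the identity. This reduces the claim to families of states, at the cost of a factor two.

Put $\ell=n+b+\kappa$, with $\kappa$ chosen below. Split $\mathsf B$ into blocks of $n_1,\dots,n_J$ qubits, and let $r_i=n_1+\dots+n_{i-1}$. Let $\mathrm{Ext}_i$ be a $(\kappa+r_i,\eta)$-extractor with $2n_i$ output bits. For $y=(y_1,\dots,y_J)$, let $P_{t,y}$ act on block $i$ as the Pauli operator labeled by $\mathrm{Ext}_i(t,y_i)$. Unused seed bits are ignored.

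Write $\mathcal P_i$ for conjugation by the operator on block $i$, and $\mathcal D_i$ for complete depolarization of that block. Then

$$\bigotimes_i\mathcal P_i-\bigotimes_i\mathcal D_i=\sum_i\mathcal D_{<i}\otimes(\mathcal P_i-\mathcal D_i)\otimes\mathcal P_{>i}.$$

In the $i$th term, the first $i-1$ blocks are maximally mixed and factor out. Fix $y_{>i}$ and put $\tau_t=\operatorname{Tr}_{<i}\mathcal P_{>i}(\sigma_t)$. This state does not depend on $y_i$ and has at most $n+b-r_i$ qubits. So $t$ has conditional min-entropy at least $\kappa+r_i$, and (B1) applies to $\mathrm{Ext}_i$.

Apply to (B1) the channel that reads the first register, performs the corresponding Pauli operator on block $i$, and discards that register. The trace norm does not increase, so the $i$th term contributes at most $\eta$. Thus (B2) holds whenever $2J\eta\le\delta$.

For (i), take $\eta=\delta/(2n)$ and $n_i=1+\lfloor r_i/2\rfloor$, truncating the last block. Since $2n_i\le r_i+2$, (E1) applies with $\kappa=O(\log(n/\delta))$. The $r_i$ grow geometrically, so $J=O(\log n)$. Summing the seed lengths gives the stated $m$.

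For (ii), take $\kappa=\lceil\beta n\rceil$, so that $n\le\ell\le5n$ and $\kappa\ge\beta\ell/5$. Use (E2) for every block, with $\eta=2^{-\zeta\ell}$ and blocks of $\lfloor p/2\rfloor$ qubits, again truncating the last. Then $h=\zeta\ell+\log\ell$ and $J\le1+3n/(h\log(\ell/h))$. The total seed length is

$$O_\beta\big(h+n/\log(\ell/h)\big).$$

This is at most $\beta n$ if the constant $\zeta>0$ is small enough and $n$ is large. Finally, $2J\eta=2^{-\Omega_\beta(n)}$. ∎

## Appendix C: Security of the Explicit Encoders

Take the parameters of Lemma B1. Let $\mathsf Q$ have $m$ qubits, put $q=2^m$, and let $\mathsf B$ consist of the other $n-m$ qubits. In both regimes $m<n$ for large $n$. The operator $W_t$ in Eq. (7) is Hermitian. It is implemented by computing the label of $P_{t,y}$ reversibly, applying controlled Pauli gates, and uncomputing.

**Lemma C1.** *There are explicit Clifford unitaries $F_s$ on $\mathsf S$, indexed by $s\in\mathbb F_q^2$, such that for every Pauli operator $P\ne I$,*

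$$\Pr_s\big[F_s^\dagger PF_s\text{ acts trivially on }\mathsf Q\big]\le n/q.$$

*Proof.* Cut $v\in\mathbb F_2^{n-m}$ into pieces $v_1,v_2,\ldots\in\mathbb F_q$, padding with zeros. For $a\in\mathbb F_q$, set $\pi_a(v)=\sum_{i\ge1}v_ia^i$. This map is $\mathbb F_2$-linear in $v$, so $\mathrm{CX}_a|u,v\rangle=|u+\pi_a(v),v\rangle$ is a CNOT circuit. Define

$$F_s^\dagger=\mathrm{CX}_{s_2}\,\mathrm{Had}_{\mathsf B}\,\mathrm{CX}_{s_1},$$

where the middle factor applies a Hadamard gate to each qubit of $\mathsf B$.

Let $P$ have binary labels $(x_{\mathsf Q},z_{\mathsf Q},x_{\mathsf B},z_{\mathsf B})$. All three conjugations preserve $z_{\mathsf Q}$, so we may assume $z_{\mathsf Q}=0$. The final $x$-label on $\mathsf Q$ is then

$$x_{\mathsf Q}+\pi_{s_1}(x_{\mathsf B})+\pi_{s_2}(z_{\mathsf B}).$$

This is a nonzero polynomial in $(s_1,s_2)$ of degree at most $n$. The Schwartz–Zippel lemma gives the claim. ∎

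By [21, Theorem 1.1], there is an explicit multiset of $q^{O(1)}$ circuits on $\mathsf Q$ whose average of $G^{\otimes4}\otimes\bar G^{\otimes4}$ is within $q^{-17}$ of the Haar average in trace norm. We draw $G_1$ and $G_2$ independently from it. The total key length is $\ell+O(m)$.

### Proof of Theorem 3

Fix $\rho$, $\Lambda$ and $H$.

*Step 1: averaging over $G_1$ and $G_2$.* Let $\bar L(t,s)$ be the mean of the loss over Haar-random $G_1,G_2$. Each $G_i$ occurs four times in Eq. (1), and $\|(G-G')\otimes I\|\le\|G-G'\|_2$. So the loss is $4\sqrt2$-Lipschitz on $U(q)^2$, and by (A1) its Haar variance is at most $C/q$.

The difference $L-\bar L$ is a homogeneous polynomial of bidegree $(2,2)$ in either $G_i$, once the constant $\bar L$ is multiplied by $(\operatorname{Tr}G_i^\dagger G_i/q)^2=1$. It can be written with $q^8$ monomials whose coefficients have modulus at most $2$. Replacing the Haar measure by the design, for one $G_i$ at a time, therefore changes the mean of $(L-\bar L)^2$ by at most $8/q$ in total. Hence

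$$\mathbb E_k|L_k-L_\star|\le\frac C{\sqrt q}+\mathbb E_{t,s}\big[\chi_{t,s}(\bar L(t,s)-L_\star)\big],\tag{C1}$$

where $\chi_{t,s}=\pm1$ is the sign of $\bar L(t,s)-L_\star$.

From now on $G_1$ and $G_2$ are Haar-random. The signs do not depend on them. To bound the last term of (C1), it suffices to bound the trace norm of the average of $\chi_{t,s}$ times the difference between the decoded output and $\Lambda_\star(\rho)$.

*Step 2: two uses of the pad.* The operator $W_t(I/q\otimes\sigma_t)W_t$ is block diagonal in $y$. So (B2) reads

$$\Big\|\mathbb E_t\Big[W_t\Big(\frac Iq\otimes\sigma_t\Big)W_t-\frac Id\otimes\operatorname{Tr}_{\mathsf B}\sigma_t\Big]\Big\|_1\le\delta.\tag{C2}$$

Let $\omega=W_tG_1\rho G_1^\dagger W_t$. Its mean over $G_1$ is $W_t(I/q\otimes\rho_{\mathsf{BR}})W_t$. For any signs $\chi_t$, Eq. (C2) with $\sigma_t=\chi_t\rho_{\mathsf{BR}}$ gives

$$\Big\|\mathbb E_{t,G_1}\,\chi_t\Big(\omega-\frac Id\otimes\rho_{\mathsf R}\Big)\Big\|_1\le\delta.\tag{C3}$$

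*Step 3: splitting the attack.* After conjugation by $F_s$, the attack has Kraus operators $\sum_PF_s^\dagger PF_s\otimes N_{j,P}$. Apply Eq. (2) to the register $\mathsf Q$. The average over $G_2$ turns the attack into

$$\mathrm{id}_{\mathsf Q}\otimes\mathcal M_0+\mathcal D'_{\mathsf Q}\otimes\mathcal M_1,\tag{C4}$$

where $\mathcal M_0$ and $\mathcal M_1$ are operations on $\mathsf{BR}$ that depend on the key only through $s$. The decoded output is obtained by applying (C4) to $\omega$ and conjugating by $G_1^\dagger W_t$.

Let $\Omega_s$ be the set of $P\ne I$ for which $F_s^\dagger PF_s$ is trivial on $\mathsf Q$, and put

$$\xi_s=\sum_{P\in\Omega_s}\operatorname{Tr}\Lambda_P(\rho_{\mathsf R}).$$

Since $\sum_P\Lambda_P$ is an operation, Lemma C1 gives $\mathbb E_s\xi_s\le n/q$. The Kraus operators of the first term of (C4) are

$$I\otimes N_{j,I}+\sum_{P\in\Omega_s}F_s^\dagger PF_s\otimes N_{j,P}.\tag{C5}$$

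The Kraus operators of $\mathcal M_1$ collect the remaining Pauli components, grouped by their action on $\mathsf Q$. Orthogonality of the Pauli operators on $\mathsf B$ therefore gives

$$\operatorname{Tr}_{\mathsf B}\mathcal M_1\Big(\frac{I}{2^{n-m}}\otimes\rho_{\mathsf R}\Big)=\sum_{P\notin\Omega_s\cup\{I\}}\Lambda_P(\rho_{\mathsf R}).\tag{C6}$$

*Step 4: the first term of (C4).* Stack the operators (C5) into a column $\mathbf M$, and the operators $I\otimes N_{j,I}$ into a column $\mathbf N$. Both columns are contractions. Put $\Xi_s=(\mathbf M-\mathbf N)^\dagger(\mathbf M-\mathbf N)$. Then $\|\Xi_s\|\le4$, and Pauli orthogonality gives $\operatorname{Tr}[\Xi_s(I/d\otimes\rho_{\mathsf R})]=\xi_s$. By the Cauchy–Schwarz inequality,

$$\|\mathcal M_0(\omega)-\Lambda_I(\omega)\|_1\le\|\mathbf M\omega\mathbf M^\dagger-\mathbf N\omega\mathbf N^\dagger\|_1\le2\sqrt{\operatorname{Tr}(\Xi_s\omega)}.$$

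By Jensen's inequality and (C3) with $\chi_t=1$, the right side has mean at most $2\sqrt{n/q+4\delta}$.

The map $\Lambda_I$ acts only on $\mathsf R$, so decoding takes $\Lambda_I(\omega)$ to $\Lambda_I(\rho)$. This is the first term of $\Lambda_\star(\rho)$.

*Step 5: the second term of (C4).* Replace $\mathcal D'_{\mathsf Q}$ by $\mathcal D_{\mathsf Q}$, at cost $2/q^2$. The decoded term becomes

$$G_1^\dagger W_t\Big(\frac Iq\otimes\mathcal M_1(\operatorname{Tr}_{\mathsf Q}\omega)\Big)W_tG_1 .$$

Fix $s$ and $G_1$, and apply (C2) to $\sigma_t=\chi_{t,s}\mathcal M_1(\operatorname{Tr}_{\mathsf Q}\omega)$. This family depends on $t$, which Lemma B1 allows. At cost $\delta$, the signed average over $t$ becomes

$$\frac Id\otimes\mathbb E_t\,\chi_{t,s}\operatorname{Tr}_{\mathsf B}\mathcal M_1(\operatorname{Tr}_{\mathsf Q}\omega).$$

The outer conjugation by $G_1$ has disappeared because it fixes $I/d$. Now average over $G_1$ and use (C3) and (C6). At a further cost $\delta$, we obtain

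$$\big(\mathbb E_t\chi_{t,s}\big)\,\frac Id\otimes\sum_{P\notin\Omega_s\cup\{I\}}\Lambda_P(\rho_{\mathsf R}).$$

Restoring the terms with $P\in\Omega_s$ costs at most $\xi_s$. Replacing $\mathcal D_{\mathsf S}$ by $\mathcal D'_{\mathsf S}$ costs at most $2/d^2$. The result is $\mathbb E_t\chi_{t,s}$ times the second term of $\Lambda_\star(\rho)$.

*Step 6: parameters.* Inserting these errors into (C1) gives

$$\mathbb E_k|L_k-L_\star|\le\frac C{\sqrt q}+2\sqrt{\frac nq+4\delta}+2\delta+\frac nq+\frac4{q^2}.$$

For $\delta\le1$ and $q\ge n$, this is at most $C\sqrt{\delta+n/q}$.

For (i), use Lemma B1(i) with $\delta=c\epsilon^2$, lengthening the seed if necessary so that $q\ge n/\delta$. The error is at most $\epsilon$, and the key length $\ell+O(m)$ is as stated.

For (ii), use Lemma B1(ii) with $\beta=c\min\{\alpha,1\}$. The key length is at most $n+b+\alpha n$, and both $\delta$ and $n/q$ are exponentially small. ∎

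### Proof of Proposition 2

Let $\delta=\epsilon/64$, and let $q=2^m$ be the least power of two with $q\ge n/\delta$. Ambainis and Smith [11] give explicit Pauli operators $P_t$ on $\mathsf S$, with key length $n+O(\log(n/\delta))$, such that $\|\mathbb E_tP_t\rho P_t-I/d\|_1\le\delta$ for all states $\rho$. Draw $G$ from an explicit exact Clifford 2-design on $\mathsf Q$ with at most $q^5$ elements [7]. The encoder $E=F_sGP_t$ has the stated key length.

Let $\rho=|\psi\rangle\langle\psi|$ and $v=H\psi$, so that $\|v\|^2=\operatorname{Tr}(\rho H^2)$. The operator $M=A^\circ/(2\|A_l\|)$ is a traceless contraction. By Eq. (5),

$$\partial_lL(E;\boldsymbol\theta_0)^2\le16\|A_l\|^2\,\langle v|E^\dagger ME\rho E^\dagger M^\dagger E|v\rangle .$$

Average over $G$, using (C4) for the operation $M(\cdot)M^\dagger$. Since $M$ is traceless, $\mathbf N=0$ in Step 4. The first term thus has trace $\operatorname{Tr}(\Xi_sP_t\rho P_t)$ with $\|\Xi_s\|\le1$, and the mean of this trace is at most $n/q+\delta$. By Eq. (3), the second term has operator norm at most $q/(q^2-1)\le2/q$. Therefore

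$$\mathbb E_k[\partial_lL_k(\boldsymbol\theta_0)^2]\le16\Big(\frac{n+2}q+\delta\Big)\|A_l\|^2\operatorname{Tr}(\rho H^2)\le\epsilon\|A_l\|^2\operatorname{Tr}(\rho H^2).\qquad∎$$
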